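# Incentive Design and Two-World Counterfactuals: A Tight Reduction under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller, Milli and Hardt showed that an oracle deciding whether some classifier incentivizes improvement can orient a causal graph, assuming a known skeleton, no hidden confounding, and manipulability. We determine what this oracle knows when calls may choose feature-dependent costs and append variables, including the label, downstream of the model. For every acyclic model, with arbitrary hidden confounding, its answers are equivalent to the joint laws of the actual world and one counterfactual world.

For $n$ binary variables, read through a threshold and having at most $k$ parents each, $O(2^kn^2/\varepsilon^2)$ yes/no answers recover all two-world probabilities to within $\varepsilon$. Neither the skeleton nor manipulability is needed. The bound is optimal for $2\le k\le n/8$ and $2^{-n/16}\le\varepsilon\le1/100$, even when the graph and all interventional distributions are given. It counts calls; the reduction takes exponential time.

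## 1 Introduction

People who are judged by a classifier change their features in response. An applicant who adds open-source contributions to a résumé may become a better engineer, or may only appear to be one. An employer who wants the first outcome must know something about cause and effect.

Miller et al. (2019, Theorem 5.1) made this precise. Take an oracle that decides whether some classifier incentivizes improvement. Suppose the causal model has no hidden confounders, its skeleton is known, and each variable can be raised on average by intervening on any one of its parents. Then one call per edge orients the graph. Since experiments also orient edges, this leaves open how much more the oracle knows.

**What the oracle knows.** We consider calls that append variables downstream of the unknown model and choose a cost. For any acyclic model, the answers to these calls determine the *two-world laws*: the joint laws of an individual's variables before and after one adaptation. Given the observational distribution, they determine nothing else (Theorem 4.1). This is strictly more than all interventional distributions reveal, and strictly less than the full counterfactual distribution.

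**Reconstructing counterfactuals.** Our main result is a reduction from counterfactual inference with an optimal number of calls (Theorem 5.1). Consider $n$ binary variables with at most $k$ parents each, whose equations read their inputs through a threshold. The graph is unknown and the confounding is arbitrary. Then $O(2^kn^2/\varepsilon^2)$ calls produce a model that matches all $27^n$ two-world probabilities to within $\varepsilon$. The oracle may even miss improvements smaller than a constant times $\varepsilon/n$. A matching lower bound holds for $2\le k\le n/8$ and $2^{-n/16}\le\varepsilon\le1/100$.

We also recover the original conclusion from weaker hypotheses. Under manipulability, $O(n\log n)$ calls give a causal order of real-valued variables, with hidden confounding and without the skeleton (Proposition 5.1).

**Scope.** Our counterfactual reductions use feature-dependent costs and an appended label. Example 4.2 shows that the appended label is necessary in general. We make no claim about a cost fixed in advance. Theorem 5.1 bounds the number of calls, and its instances and running time can be exponential.

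## 2 Causal background

A *model* $M$ has real variables $V=(X_1,\dots,X_n)$ and measurable structural equations
$$X_i:=g_i(\mathbf{PA}_i,U),$$
defined for all real values of the parents. Its graph $G$ is acyclic. All equations may read the same exogenous variable $U$, so hidden confounding is unrestricted. The model is *Markovian* if the equations read independent components of $U$. An intervention replaces some equations by constants and leaves $U$ unchanged (Pearl, 2009).

A model is *binary* if each equation outputs $0$ or $1$ and reads each parent $x$ only through $\mathbb I[x\ge1/2]$. Actions below are real vectors, so the equations must accept inputs other than $0$ and $1$. Thresholding is our convention for this.

## 3 A framework for counterfactual reductions

### 3.1 The good incentives problem

We use the agent model of Miller et al. (2019). Given a classifier $f$ with values in $\{0,1\}$ and a cost $c\ge0$, an individual with features $x$ chooses an action $a$ maximizing $f(x+a)-c(a;x)$. The coordinates that the action changes are set by intervention. All other variables follow their equations.

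The *improvement* $I(f)$ is the resulting change in the mean of the label $Y$. We consider measurable classifiers with measurable best responses, and ties are broken by a rule that does not depend on the model. Write
$$\mathrm{OPT}=\max\{0,\ \sup_f I(f)\}.$$
The oracle `GoodIncentives` answers Yes exactly when $\mathrm{OPT}>0$. A *$\gamma$-tolerant* oracle answers No if $\mathrm{OPT}=0$, Yes if $\mathrm{OPT}\ge\gamma$, and arbitrarily otherwise. As in the original reduction, the answer concerns the model that generated the data.

**Definition 3.1 (Instance).** An *instance over $M$* appends finitely many variables. Each has a specified equation in terms of $V$, earlier appended variables, and its own independent real noise. The instance names one variable as the label, takes the others as features, and specifies a cost.

The equations of $M$ are never altered. The joint distribution of an instance is determined by the observational distribution of $M$, and an instance over a Markovian model is Markovian. The published proof of the orientation theorem uses such instances: it appends a copy of a feature (Miller et al., 2020).

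### 3.2 Two-world laws

Let $\xi$ be uniform on $[0,1]$ and independent of $U$. A *policy* is a measurable map $\pi(v,\xi)\in\mathbb R^n$. Let $V^\pi$ be the value of the variables after setting $X_i:=\pi_i(V,\xi)$ for every $i$ with $\pi_i(V,\xi)\ne X_i$.

**Definition 3.2 (Two-world law).** The *two-world law* of $\pi$ is the law of $(\xi,V,V^\pi)$. A *test* is a policy $\pi$ together with a measurable function $\varphi$ taking values in $[-1,1]$. Its *value* is $\mathbb E\,\varphi(\xi,V,V^\pi)$.

## 4 Good incentives reveal exactly two worlds

We first show that one instance can maximize over any finite list of tests. There are two obstacles. A classifier can keep an individual in place by accepting her as she is, and so avoid the negative part of a test. It can also steer different individuals to different tests. The construction below makes both strategies useless.

**Lemma 4.1.** *Let $(\pi_t,\varphi_t)$, $t=1,\dots,T$, be tests. There is an instance with a binary label such that, over every model $M$,*
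$$\mathrm{OPT}=\tfrac19\max\{0,\mathrm{val}_1,\dots,\mathrm{val}_T\},$$
*where $\mathrm{val}_t$ is the value of test $t$ in $M$. Inaction is free, all other actions have positive cost, and tie-breaking is irrelevant.*

*Proof.* Append the coin $\xi$, a role $R$ uniform on $\{1,2,3\}$, flags $C_r:=\mathbb I[R\ne r]$ for $r=1,2,3$, and registers $K:=0$ and $W:=0\in\mathbb R^n$. The features are $(V,\xi,R,C,K,W)$. The label is Bernoulli with mean $(2+h)/3$, where
$$h=\begin{cases}\varphi_K(\xi,W,V)&\text{if }R=0,\ C=(1,0,0),\ K\in[T],\ \xi\in[0,1],\\ -2&\text{if }R=0,\ C=(0,1,0),\ K>0,\\ -2&\text{if }R=0,\ C=(0,0,1),\ K<0,\\ 0&\text{otherwise.}\end{cases}$$
Before adaptation $h=0$. So $I(f)$ is one third of the mean of $h$ after adaptation.

*The cost.* Call a point of feature space a *home* if its $R$-coordinate is nonzero. Define *stations* and *anchors* by
$$s_t(v,\xi)=(\pi_t(v,\xi),\xi,0,0,t,v),\qquad o_t=(0,0,0,0,-t,0).$$
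An individual with $V=v$ and coin $\xi$ has a list that depends on her role. Writing $s_t$ for $s_t(v,\xi)$, it is

- role 1: $s_1,s_2,\dots,s_T$;
- role 2: $o_1,s_1,o_2,s_2,\dots,o_T,s_T$;
- role 3: $s_1,o_1,s_2,o_2,\dots,s_T,o_T$.

Staying costs $0$, and moving to any other home costs $1/4$. Moving to entry $l$ of her list costs $1/2+l/(4T+2)<1$. Every other move costs $2$.

*The effect of a listed move.* Suppose her role is $r$. The move sets $R$ to $0$, and sets the two flags other than $C_r$ from $1$ to $0$. It does not change $C_r$, which therefore follows its equation and becomes $\mathbb I[0\ne r]=1$. Thus the flags record her role. Consequently:

- role 1 obtains $h=\Psi_t:=\varphi_t(\xi,V,V^{\pi_t})$ at $s_t$;
- role 2 obtains $-2$ at a station and $0$ at an anchor;
- role 3 obtains $-2$ at an anchor and $0$ at a station.

*The best classifier.* Suppose $f$ accepts some home. Then everyone has utility at least $3/4$ at a home, while listed moves give less than $1/2$. Everyone ends at a home, so $I(f)=0$.

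Otherwise each individual moves to the first accepted entry of her list, and stays if there is none. Let $t^\circ$ be the least $t$ with $o_t$ accepted. Let $t(v,\xi)$ be the least $t$ with $s_t(v,\xi)$ accepted. Either is $\infty$ if there is no such $t$, and we put $\Psi_\infty=0$.

Role 2 is penalized exactly when $t(V,\xi)<t^\circ$, and role 3 exactly when $t(V,\xi)>t^\circ$. Fix $(U,\xi)$ and average $h$ over the role. The result is
$$\tfrac13\Big(\Psi_{t(V,\xi)}-2\,\mathbb I[t(V,\xi)\ne t^\circ]\Big)\le\tfrac13\Psi_{t^\circ},$$
because every $\Psi_t$ lies in $[-1,1]$. Hence $I(f)\le\mathbb E\Psi_{t^\circ}/9$. Accepting exactly $o_t$ and all the points $s_t(v,\xi)$ attains $\mathrm{val}_t/9$. □

The lemma lets us compare two distances between models. Let $d_{\rm cf}(M,M')$ be the supremum, over policies, of the total variation distance between their two-world laws. Let $d_{\rm inc}(M,M')$ be the supremum of $|\mathrm{OPT}_M-\mathrm{OPT}_{M'}|$ over instances whose label takes values in $[0,1]$.

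**Theorem 4.1.** *Let $M$ and $M'$ be acyclic models, possibly confounded, with the same observational distribution. Then*
$$\tfrac19\,d_{\rm cf}(M,M')\le d_{\rm inc}(M,M')\le d_{\rm cf}(M,M').$$
*Moreover, `GoodIncentives` gives the same answers on all instances over $M$ and $M'$ if and only if their two-world laws agree.*

*Proof.* Fix a policy and an event $F$ with probabilities $p$ in $M$ and $p'<p$ in $M'$. Apply Lemma 4.1 to the single test with $\varphi=\mathbb I_F-p'$. Then $\mathrm{OPT}_M=(p-p')/9$ and $\mathrm{OPT}_{M'}=0$. This proves the first inequality. It also shows that different two-world laws give different answers.

Conversely, fix an instance and a classifier, and generate all appended noise from one uniform variable $\xi$. The features, and hence the best response, are functions of $(V,\xi)$ that do not depend on the model. The response restricted to the original variables is therefore a policy $\pi$.

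No appended variable is a parent of an original one, so the original variables take the value $V^\pi$ after adaptation. The adapted label is then a fixed function of $(\xi,V,V^\pi)$. The baseline mean is the same in both models. So $I_M(f)=I_{M'}(f)$ if the two-world laws agree, and $|I_M(f)-I_{M'}(f)|\le d_{\rm cf}(M,M')$ for labels in $[0,1]$. Take the supremum over $f$. □

**Corollary 4.1.** *In any acyclic model, the probability $p$ of an event $F$ under a two-world law can be found to within $\varepsilon$ using $\lceil\log_2(1/\varepsilon)\rceil$ calls to an $(\varepsilon/9)$-tolerant oracle.*

*Proof.* For the test $\varphi=\mathbb I_F-\theta$, Yes implies $p>\theta$ and No implies $p<\theta+\varepsilon$. Bisect $[0,1]$ and output the final upper endpoint. □

The next two examples mark the limits of these results.

**Example 4.1.** Let $X_1,X_2$ be independent fair bits and $X_3:=N_{X_1X_2}$, with $N$ independent of them. In one model $N$ is uniform on $\{0,1\}^4$. In the other it is uniform on the vectors of even parity. Any two entries of $N$ are independent fair bits in both models, and two worlds read at most two entries. So no call separates the models. Yet the four potential outcomes of $X_3$ have even parity with probability $1/2$ in one model and $1$ in the other.

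**Example 4.2.** Let $N_1,N_2$ be independent standard normals. Put $X_1:=N_1$ and $X_2:=\beta X_1+(N_2-\beta N_1)$ with $\beta>0$. The observational distribution does not depend on $\beta$. With label $X_1$ there is never any improvement. With label $X_2$ the improvement is $\beta$ times the mean change in $X_1$. Calls whose label is an original variable therefore reveal nothing about the size of $\beta$.

## 5 Giving good incentives is as hard as counterfactual inference

### 5.1 The reconstruction problem

Fix a binary model. A *query* $q=(e,z,e')$ consists of three partial assignments to the variables, so there are $27^n$ queries. Its *two-world probability* is
$$p(q)=\mathbb P\{V\text{ agrees with }e,\ \text{ and }V_z\text{ agrees with }e'\},$$
where $V_z$ is the value of the variables under the intervention $z$. One example is the probability that an applicant made no contributions and lacks the skill, but would have had it after contributing.

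Each query is an event under a two-world law. Use the policy that moves each variable assigned by $z$ to $z_i+1/4$ and leaves the others alone. This changes the coordinate even if its natural value is $z_i$, and thresholding $V^\pi$ gives $V_z$. We write $\mathbb I_q$ for the indicator of the event.

**Theorem 5.1.** *Consider binary models on $n$ variables, each with at most $k\ge1$ parents, with an unknown graph and arbitrary hidden confounding. Let $0<\varepsilon\le1$.*

1. *Given the observational distribution, a deterministic reduction makes $O(2^kn^2/\varepsilon^2)$ calls and outputs a model in this class whose two-world probabilities are all within $\varepsilon$ of the true ones. A $\gamma$-tolerant oracle with $\gamma=\varepsilon/(1296n)$ suffices.*
2. *Suppose $2\le k\le n/8$ and $2^{-n/16}\le\varepsilon\le1/100$. Any reduction that estimates all two-world probabilities to within $\varepsilon$, with success probability at least $2/3$, makes $\Omega(2^kn^2/\varepsilon^2)$ calls in the worst case. This holds even if the oracle is exact and the reduction is given the graph and all interventional distributions.*

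### 5.2 A reduction from counterfactual inference to designing good incentives

We run one multiplicative-weights learner for each candidate graph and combine the learners by a weighted median. Searching for a wrong prediction costs $O(n)$ calls. We therefore search only when the learners nearly all agree, so that the result corrects almost all of them.

*Proof of Theorem 5.1, part 1.* Put $\eta=\varepsilon/12$, $\delta=18\gamma=\eta/(6n)$ and $\rho=4\sqrt n$.

*The calls.* Suppose we hold estimates $m(q)\in[0,1]$. For a query $q$ and a sign $\sigma$, define the *error*
$$\mathrm{err}(q,\sigma)=\sigma\big(p(q)-m(q)\big).$$
To *ask* a list of pairs $(q,\sigma)$ at level $\theta\in[0,1]$, apply Lemma 4.1 to the tests $\varphi=\frac12\big(\sigma(\mathbb I_q-m(q))-\theta\big)$. Yes implies that some listed error exceeds $\theta$. No implies that all listed errors are below $\theta+\delta$.

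Suppose a list is known to contain an error above $\theta$. Ask its first half at level $\theta-\delta$. After Yes, that half contains an error above $\theta-\delta$. After No, the second half contains an error above $\theta$. There are $2\cdot27^n\le2^{6n}$ pairs in all. So at most $6n$ calls locate one pair with error above $\theta-\eta$.

*The learners.* There are at most $n^{kn}$ acyclic graphs $H$ with in-degree at most $k$. Let $\Omega_H$ be the set of tuples of Boolean functions, one for each variable, of that variable's parents in $H$. Then $|\Omega_H|\le2^{n2^k}$. Each $\omega\in\Omega_H$ is a deterministic model and gives each query a value $q(\omega)\in\{0,1\}$. For the true graph $G$, the variable $U$ induces a distribution $\mu^*$ on $\Omega_G$ with $p(q)=\mathbb E_{\mu^*}q(\omega)$.

Learner $H$ holds a distribution $\mu_H$ on $\Omega_H$, initially uniform, and predicts $p_H(q)=\mathbb E_{\mu_H}q(\omega)$. It also has a weight, initially $1$. To *correct* $H$ at $(q,\sigma)$, multiply $\mu_H(\omega)$ by $e^{4\eta\sigma q(\omega)}$, renormalize, and divide the weight by $\rho$. We do this only when we know that $\sigma(p(q)-p_H(q))\ge\eta$.

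By Hoeffding's lemma, a correction of $G$ lowers $\mathrm{KL}(\mu^*\|\mu_G)$ by
$$4\eta\sigma p(q)-\ln\mathbb E_{\mu_G}e^{4\eta\sigma q(\omega)}\ \ge\ 4\eta\sigma\big(p(q)-p_G(q)\big)-2\eta^2\ \ge\ 2\eta^2.$$
This divergence is nonnegative and starts at no more than $n2^k\ln2$. So $G$ is corrected at most $\kappa=n2^k/\eta^2$ times.

*A round.* Let $\Phi$ be the total weight, and let $m(q)$ be a weighted median of the predictions $p_H(q)$. There are two cases.

*Case A: for some $(q,\sigma)$, the learners with $\sigma(p_H(q)-m(q))>3\eta$ have weight at least $\Phi/(2\rho)$.* Ask this one pair at level $\eta$.

- After Yes, correct at $(q,\sigma)$ every learner with $\sigma(p_H(q)-m(q))\le0$. These have weight at least $\Phi/2$.
- After No, $\mathrm{err}(q,\sigma)<2\eta$. Correct at $(q,-\sigma)$ every learner with $\sigma(p_H(q)-m(q))>3\eta$.

All these corrections are permitted. Since $\rho\ge2$, the total weight falls to at most $(1-\frac1{4\rho})\Phi$.

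*Case B: there is no such pair.* Then for every $q$, the learners with $|p_H(q)-m(q)|>3\eta$ have weight less than $\Phi/\rho$. Ask all pairs at level $5\eta$.

- After No, stop. Every $m(q)$ is within $6\eta$ of $p(q)$.
- After Yes, locate a pair $(q,\sigma)$ with error above $4\eta$. Correct at this pair every learner with $|p_H(q)-m(q)|\le3\eta$.

These corrections are also permitted. A round that does not stop uses at most $7n$ calls, and the total weight falls to at most $2\Phi/\rho$.

*Counting calls.* The total weight starts at no more than $n^{kn}$ and never falls below $\rho^{-\kappa}$. Both $\ln n$ and $\ln\rho$ are at most $2\ln(\rho/2)$. Hence $\ln\Phi$ falls in total by at most
$$D=2(kn+\kappa)\ln(\rho/2).$$
Since $\ln(\rho/2)\le\sqrt n$, Case A occurs at most $4\rho D\le32n(kn+\kappa)$ times. Case B occurs without stopping at most $2(kn+\kappa)$ times. The number of calls is at most
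$$46n(kn+\kappa)+1=O(2^kn^2/\varepsilon^2).$$

Finally, output any model in the class whose probabilities are all within $6\eta$ of $m$. The true model qualifies, so one can be found by solving a linear program for each graph. Its error is at most $12\eta=\varepsilon$. □

### 5.3 The number of calls is optimal

We hide a large table in the model. Random masks conceal it from every single world, while a comparison of two worlds removes the masks.

*Proof of Theorem 5.1, part 2.* Let $b=\lfloor n/8\rfloor$, and let $s$ be the largest integer with $2^s\le1/(3072\varepsilon^2)$. The hypotheses give $1\le s\le b$ and $k\le b$. Let $\Lambda$ be the set of nonzero elements of the field of order $2^s$, and put $L=|\Lambda|=\Theta(1/\varepsilon^2)$.

For $\lambda\in\Lambda$ let $c_\lambda=(\lambda,\lambda^3)\in\mathbb F_2^{2s}$. These vectors are nonzero and distinct. A vanishing sum of three of them would force $\lambda_1\lambda_2\lambda_3=0$. A vanishing sum of four would force $(\lambda_1+\lambda_2)(\lambda_1+\lambda_3)(\lambda_2+\lambda_3)=0$. Neither is possible. So for uniform $y\in\mathbb F_2^{2s}$, the signs $(-1)^{\langle y,c_\lambda\rangle}$ are unbiased and four-wise independent.

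*The models.* A *table* $\tau$ has a bit $\tau(j,\alpha,i,\lambda)$ for each $j,i\in[b]$, each nonzero $\alpha\in\{0,1\}^k$, and each $\lambda\in\Lambda$. It has
$$B=b^2(2^k-1)L=\Omega(2^kn^2/\varepsilon^2)$$
entries. We extend it by $\tau(j,0,i,\lambda)=0$.

The exogenous variable consists of a uniform pair $(i,\lambda)\in[b]\times\Lambda$ and independent fair bits $N_1,\dots,N_b$. Let $u\in\mathbb F_2^d$, with $d=b+2s$, be the $i$th unit vector of $\mathbb F_2^b$ followed by $c_\lambda$. With $S_0=0$, the model $M_\tau$ has equations
$$A_1,\dots,A_k:=0,\qquad Z_1,\dots,Z_d:=0,$$
$$S_l:=S_{l-1}\oplus u_lZ_l\quad(l\in[d]),\qquad D_j:=N_j\oplus\tau(j,A,i,\lambda)\quad(j\in[b]).$$
There are $k+2d+b\le n$ variables, and we pad with constants. Each variable has at most $k$ parents, and the graph does not depend on $\tau$.

The $D_j$ have no children. Under any intervention, those not intervened on are independent fair bits, independent of all other variables. So the observational and interventional distributions do not depend on $\tau$.

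*Reading the table.* Let $z$ set $A:=\alpha$ and $Z:=(w,y)$, where $w\in\mathbb F_2^b$ and $y\in\mathbb F_2^{2s}$. Then
$$D_j\oplus(D_j)_z\oplus(S_d)_z=\tau(j,\alpha,i,\lambda)\oplus w_i\oplus\langle y,c_\lambda\rangle.$$
Therefore the quantity
$$\Gamma_\tau(j,\alpha,w,y)=\frac1{bL}\sum_{i,\lambda}(-1)^{\tau(j,\alpha,i,\lambda)+w_i+\langle y,c_\lambda\rangle}$$
is a signed sum of eight two-world probabilities of $M_\tau$.

*Separating tables.* Suppose $\tau$ and $\tau'$ differ in at least $B/4$ entries. Then for some $(j,\alpha)$ they differ at no fewer than $bL/4$ pairs $(i,\lambda)$. Fix this $(j,\alpha)$. Let $n_i\le L$ count the differences with first index $i$, and put
$$Q_i(y)=\sum_\lambda\Big((-1)^{\tau(j,\alpha,i,\lambda)}-(-1)^{\tau'(j,\alpha,i,\lambda)}\Big)(-1)^{\langle y,c_\lambda\rangle}.$$
For uniform $y$, four-wise independence gives $\mathbb EQ_i^2=4n_i$ and $\mathbb EQ_i^4\le3(\mathbb EQ_i^2)^2$. By Hölder's inequality,
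$$\mathbb E|Q_i|\ge\frac{(\mathbb EQ_i^2)^{3/2}}{(\mathbb EQ_i^4)^{1/2}}\ge2\sqrt{n_i/3}\ge\frac{2n_i}{\sqrt{3L}}$$
when $n_i>0$, and the final bound is trivial otherwise. So a single $y$ satisfies $\sum_i|Q_i(y)|\ge bL/(2\sqrt{3L})$.

Choose $w$ with $(-1)^{w_i}Q_i(y)\ge0$ for all $i$. Then $\Gamma_\tau-\Gamma_{\tau'}\ge1/(2\sqrt{3L})$. One of the eight probabilities thus differs between the two models by at least $1/(16\sqrt{3L})>2\varepsilon$.

*Counting.* By Hoeffding's inequality, a Hamming ball of radius $B/4$ contains at most an $e^{-B/8}$ fraction of all tables. A greedy choice gives at least $e^{B/8}$ tables at pairwise distance at least $B/4$. No list of estimates is $\varepsilon$-accurate for two of them.

The reduction's input is the same for all these tables. Once its random seed is fixed, a reduction making at most $r$ calls has at most $2^r$ possible outputs. Success probability $2/3$ on a uniformly chosen table requires $2^r\ge\frac23e^{B/8}$. Hence $r=\Omega(B)$. □

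These models share a graph and all interventional distributions, yet by Theorem 4.1 the oracle separates them. So in general the graph and the interventional distributions cannot be used to simulate `GoodIncentives`.

### 5.4 Recovering the graph

In a binary model, call an edge $X_i\to X_j$ *visible* if $p(e,z,X_j{=}1)\ne p(e,z',X_j{=}1)$ for some $e$ and some assignments $z,z'$ to all variables except $X_j$ that differ only at $X_i$. A non-edge never satisfies this condition.

**Corollary 5.1.** *In a binary model with edge set $E$ and arbitrary hidden confounding, $1+|E|(1+\lceil2\log_2n\rceil)$ calls to the exact oracle find all visible edges. The skeleton is not needed.*

*Proof.* Consider the test that applies $z$ or $z'$ according to a fair coin. It pays $+1$ or $-1$, respectively, on the event that $e$ holds before the intervention and $X_j=1$ after it, and pays $0$ otherwise. Its value is half the difference of the two probabilities. List these tests for all $e$ and all ordered pairs $z,z'$. By Lemma 4.1, one call decides whether a given set of ordered pairs of variables contains a visible edge. Find the edges one at a time by binary search. □

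We close with the original orientation problem, for real variables whose relevant means are finite. Write $i\rightsquigarrow j$ if some measurable intervention $X_i:=h(X_{-j})$ raises the mean of $X_j$. *Manipulability* says that $i\rightsquigarrow j$ for every edge $X_i\to X_j$. Let $\mathrm{ao}(H)$ be the number of acyclic orientations of an undirected graph $H$.

**Proposition 5.1.** *Let $M$ be a manipulable model with arbitrary hidden confounding, and let $H$ be a known graph containing its skeleton. At most $10\log_2\mathrm{ao}(H)$ calls to the exact oracle, each with an original variable as label, give a topological order of $G$. In particular, $O(n\log n)$ calls suffice when nothing is known about the skeleton. Every deterministic reduction needs $\log_2\mathrm{ao}(H)$ calls on some such model with skeleton $H$.*

*Proof.* One call decides whether a set $S\not\ni j$ contains some $i\rightsquigarrow j$. Take $X_j$ as the label and append a copy $\tilde X:=X_{-j}$. Charge $0$ for inaction, $1/2$ for changing exactly one original coordinate in $S$, and $2$ for any other action.

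If $h$ witnesses $i\rightsquigarrow j$ with $i\in S$, accept $(x,\tilde x)$ exactly when $x$ equals $\tilde x$ with coordinate $i$ replaced by $h(\tilde x)$. This induces the intervention $h$. Conversely, split a positive improvement according to which coordinate is changed. Some term is positive, and it supplies a witness.

Let $d_v$ be the degree of $v$ in $H$, and give each non-isolated vertex $u$ weight $1/d_u$. Split each neighborhood greedily into blocks of weight at most $2$, all but the last having weight at least $1$. There are at most twice as many blocks as non-isolated vertices. By Kraft's inequality, each block has a prefix code in which $u$ has length $\lceil\log_2(2d_u)\rceil$.

Now run a depth-first search. To visit $v$, first mark it. Then, for each of its blocks, repeat the following while the unmarked part of the block contains some $u\rightsquigarrow v$: find one by descending the code tree, with one call per level, and visit it. When all blocks are exhausted, append $v$ to the output.

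At that moment every parent of $v$ is marked. A marked vertex not yet output is on the search stack, so it is $v$ or a descendant of $v$. Thus every parent has already been output.

Each block receives one final No. Each vertex $u$ is found at most once, using at most $\log_2d_u+3$ calls. The total is at most
$$\sum_{v:\,d_v\ge1}(\log_2d_v+5)\le5\sum_v\log_2(d_v+1).$$
To compare this with $\mathrm{ao}(H)$, add the vertices in random order. A vertex with $r$ earlier neighbors extends each acyclic orientation in at least $r+1$ ways, and $r$ is uniform on $\{0,\dots,d_v\}$. Hence
$$\log_2\mathrm{ao}(H)\ge\sum_v\frac{\log_2(d_v+1)!}{d_v+1}\ge\frac12\sum_v\log_2(d_v+1).$$

For the lower bound, let $N$ be a standard normal vector. For each acyclic orientation of $H$, put $X_j:=N_j+\sum_{i\in\mathbf{PA}_j}(X_i-N_i)$. All these models are manipulable and have the same observational distribution. Distinguishing them takes $\log_2\mathrm{ao}(H)$ binary answers. □

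## 6 Related Work

The agent model, the oracle, and the idea of reducing causal inference to incentive design are due to Miller et al. (2019, 2020). Both versions assume a Markovian model, a known skeleton and manipulability, and both recover edge directions with one call per edge. Yan et al. (2023) orient graphs from the distributions induced by deployed scoring rules. They use $n$ deployments for one class of costs, and assume a known skeleton and no hidden confounding. Shavit et al. (2020) and Harris et al. (2022) learn linear causal parameters from strategic responses. These works observe responses, whereas our reductions receive one bit per call.

Two-world probabilities include the probabilities of causation, which experiments generally only bound (Tian and Pearl, 2000). Plečko et al. (2026) point out that individual recourse depends on such joint counterfactuals and is not identified by interventional data. Theorem 4.1 shows that deciding whether good incentives exist, across all instances, requires every two-world law. Emadi (2026) measures gaps between the levels of Pearl's hierarchy in description length. Our lower bound is a separation of this kind for approximate answers, bounded in-degree and unrestricted confounding.

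Several of our tools are borrowed. Representing a model by a distribution over response functions is due to Balke and Pearl (1994). Learning many linear queries from a few corrections follows Hardt and Rothblum (2010), and combining learners follows Littlestone and Warmuth (1994). The lower bound is an encoding argument in the style of Liberty et al. (2016) for itemset sketches. It uses the four-wise independent signs of Alon et al. (1986) and the fourth-moment inequality of Berger (1997). Proposition 5.1 uses classical depth-first topological sorting and a known degree bound on acyclic orientations (Goddard et al., 1993; Kahale and Schulman, 1996).

## References

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.

A. Balke and J. Pearl. Counterfactual probabilities: Computational methods, bounds and applications. In *UAI*, 1994.

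B. Berger. The fourth moment method. *SIAM Journal on Computing*, 1997.

S. M. Emadi. The causal description gap: Information-theoretic separations across Pearl's hierarchy. arXiv:2605.02177, 2026.

W. Goddard, C. Kenyon, V. King, and L. J. Schulman. Optimal randomized algorithms for local sorting and set-maxima. *SIAM Journal on Computing*, 1993.

M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

K. Harris, D. Ngo, L. Stapleton, H. Heidari, and Z. S. Wu. Strategic instrumental variable regression: Recovering causal relationships from strategic responses. In *ICML*, 2022.

N. Kahale and L. J. Schulman. Bounds on the chromatic polynomial and on the number of acyclic orientations of a graph. *Combinatorica*, 1996.

E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. In *PODS*, 2016.

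N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

J. Miller, S. Milli, and M. Hardt. Strategic adaptation to classifiers: A causal perspective. arXiv:1910.10362, version of November 2019.

J. Miller, S. Milli, and M. Hardt. Strategic classification is causal modeling in disguise. In *ICML*, 2020.

J. Pearl. *Causality*. Cambridge University Press, 2009.

D. Plečko, C. Wang, and E. Bareinboim. Causal algorithmic recourse: Foundations and methods. arXiv:2605.11373, 2026.

Y. Shavit, B. Edelman, and B. Axelrod. Causal strategic linear regression. In *ICML*, 2020.

J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 2000.

T. Yan, S. Gupta, and Z. C. Lipton. Discovering optimal scoring mechanisms in causal strategic prediction. arXiv:2302.06804, 2023.
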